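# Efficient and Safe Smoothing without Symmetry: The Exact Bound for Compact Classes of Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local composite quantile smoothing is recommended because it can gain much over least squares while risking little. The supporting theory assumes symmetric errors, a property that is lost when categories are pooled. We determine how large a gain can be guaranteed without symmetry, when the estimator may choose its own measure of location. For every Wasserstein-compact class of nondegenerate error distributions, we find the exact asymptotic minimax variance of shift-equivariant estimators. It is set by least favorable *paths* of distributions, and it can exceed the Cramér–Rao bound by an arbitrary factor. Least squares can be beaten uniformly on such a class if and only if the class contains no entire exponential family, up to shifts. The same constant governs regression with mixed categorical and continuous covariates, when the design density is positive and Lipschitz and the conditional distribution is Lipschitz. Relative to an ideally tuned kernel smoother, a cross-validated estimator comes arbitrarily close to the bound, and no estimator of a regular location curve improves on it.

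**Keywords:** Composite Quantile Regression, Asymmetric Errors, Minimax Variance, Mixed Data, Cross-validation.

**JEL Classifications:** C13; C14.

## 1 Introduction

Kernel regression lets the data decide how a response depends on its covariates, and in economics some of those covariates are usually categorical. Racine and Li (2004) and Li and Racine (2004) smooth over both types of covariates and choose the bandwidths by cross-validation. Their estimators rest on least squares, which can waste information when the errors are not normal.

Composite quantile regression (CQR), due to Zou and Yuan (2008), recovers much of this loss. Kai, Li, and Zou (2010) introduce the local version and call it efficient and safe. Zhao and Xiao (2014) weight the quantiles so as to approach the Cramér–Rao bound. Huang and Lin (2018) extend local CQR to mixed data and cross-validation, and leave the efficiency comparison with least squares to simulation. The program goes back to Chernoff and Savage (1958), Huber (1964), and Stone (1975). For estimating a level, as opposed to a slope, its guarantees rest on symmetric errors.

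This paper asks what can be guaranteed without symmetry. Consider

$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i=(X_i^c,X_i^d)$ has continuous and categorical parts. The distribution of $\varepsilon_i$ is an unknown member of a given class $\mathcal K$, and it may change with $X_i$. Asymmetry is hard to avoid with such data, since merging, omitting, or smoothing over categories mixes distributions with different centers. Local CQR then estimates an average of conditional quantiles in place of $g$. Following Bickel and Lehmann (1975), we let each estimator have its own measure of location and compare precision. Andrews, Chen, and Tecchio (2025) discuss how the choice of estimator determines the estimand in econometrics.

We obtain three results for every $\mathcal K$ that is compact in the quadratic Wasserstein metric and contains no point mass.

1. The asymptotic minimax variance of shift-equivariant estimators is $\Lambda^2$. Here $\Lambda$ is the greatest long-run distance that the mean can travel per unit of Fisher information length, while the shape of the distribution moves within $\mathcal K$.
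2. A uniform gain over least squares exists if and only if $\mathcal K$ does not contain, up to shifts, all exponential tilts of some distribution.
3. Under Lipschitz conditions on model (1), $\Lambda^2$ is the infimum of the variance factors that can be guaranteed relative to an ideally tuned kernel smoother. A cross-validated estimator approaches it.

The closest precedents are as follows. Huber (1964) finds the minimax variance over convex symmetric classes through a least favorable distribution. Bickel and Lehmann (1975) drop symmetry and study efficiency within the L-, R-, and M-families. Kagan, Linnik, and Rao (1965) show that, for one known error distribution and $n\ge3$, the mean is the best equivariant estimator only under normality. Linton and Xiao (2007), Sun, Gai, and Lin (2013), and Young, Shah, and Samworth (2026) improve on least squares in regression by exploiting an error shape that is constant or suitably smooth in the covariates. To our knowledge, no exact bound or necessary and sufficient condition was available for general classes.

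Our lower bounds integrate the information inequality, as in Hodges and Lehmann (1951). The main difficulty is attainability. We treat it by a duality modeled on the theory of minimizing measures in dynamics (Mather, 1991; Contreras, Iturriaga, Paternain, and Paternain, 1998), together with the superposition principle of Ambrosio and Trevisan (2014).

Section 2 gives the bound and the criterion for beating least squares. Section 3 treats mixed data and cross-validation. Section 4 evaluates the bound in three examples, and Section 5 concludes. Lemmas and proofs are in the appendices.

## 2 The Efficiency Bound without Symmetry

A local smoother acts as a location estimator within its window, so we begin with an i.i.d. sample from a distribution $F$. Write $\mu(F)$ and $\sigma^2(F)$ for its mean and variance, and $\|\cdot\|_F$ for the norm of $L^2(F)$. Let $W_1,W_2$ be the Wasserstein metrics. Convergence in $W_2$ is weak convergence together with convergence of second moments.

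**Assumption 1.** (i) $\mathcal K$ is a nonempty $W_2$-compact set of distributions with mean zero and positive variance; (ii) the benchmark $\omega:\mathcal K\to(0,\infty)$ is continuous.

**Remark 1.** Part (i) holds for any nonempty weakly closed set of centered distributions with variances bounded away from zero and a bounded moment of order above two. It requires no density, convexity, or symmetry. The choice $\omega=\sigma^2$ gives the comparison with least squares, and $\omega=1$ gives Huber's criterion. The choice $\omega=\sigma^2/e$ asks for a prescribed relative efficiency $e(F)$ at each $F$.

Let $\mathcal K^+$ be the set of all shifts of members of $\mathcal K$, and extend $\omega$ to it by shift invariance. A *path* is a measurable family $\gamma=(F_t)_{0\le t\le\bar t}$ in $\mathcal K^+$ with a Borel score $s_t(y)$ such that $\int_0^{\bar t}\|s_t\|_{F_t}dt<\infty$ and

$$F_t(A)-F_0(A)=\int_0^t\!\!\int_A s_u\,dF_u\,du\quad\text{for all $t$ and all Borel }A. \tag{2}$$

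Its displacement and length are

$$D(\gamma)=\mu(F_{\bar t})-\mu(F_0),\qquad \ell(\gamma)=\int_0^{\bar t}\omega(F_t)^{1/2}\|s_t\|_{F_t}\,dt .$$

Define

$$\Lambda=\inf\Big\{c\ge0:\ \sup_\gamma\big[\,|D(\gamma)|-c\,\ell(\gamma)\big]<\infty\Big\}. \tag{3}$$

Next, let $\phi_1,\phi_2,\dots$ enumerate the functions $\cos(\xi y)$ and $\sin(\xi y)$ with rational $\xi$. Put $z_j(F)=\mathbb E_F\phi_j(Y-\mu(F))$. Let $\mathcal S$ be the class of functionals

$$S(F)=\mu(F)+\Phi\big(z_1(F),\dots,z_k(F)\big),\qquad k\ge1,\quad \Phi\in C^\infty(\mathbb R^k).$$

At a centered $F$, the influence function of $S$ is

$$\psi_S(F,y)=y+\sum_{j=1}^k\partial_j\Phi\big(z_1(F),\dots,z_k(F)\big)\big\{\phi_j(y)-\mathbb E_F\phi_j-y\,\mathbb E_F\phi_j'\big\}. \tag{4}$$

Write $V_S(F)=\|\psi_S(F,\cdot)\|_F^2$, again extended by shift invariance.

Finally, let $\mathcal T_n$ be the set of all Borel statistics with $T(y_1+a,\dots,y_n+a)=T(y_1,\dots,y_n)+a$ and $\sup_{F\in\mathcal K}\mathbb E_FT^2<\infty$. Set

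$$M_n=\inf_{T\in\mathcal T_n}\ \sup_{F\in\mathcal K}\frac{n\operatorname{Var}_F(T)}{\omega(F)}.$$

**Theorem 1.** *Under Assumption 1, $M_n\ge\Lambda^2$ for every $n$, and*

$$\lim_{n\to\infty}M_n=\inf_{S\in\mathcal S}\ \max_{F\in\mathcal K}\frac{V_S(F)}{\omega(F)}=\Lambda^2 .$$

*Proof.* See Appendix B. □

**Remark 2.** The lower bound concerns variance, so it also bounds mean squared error about any target. Paths that shift a fixed distribution give the Cramér–Rao bound. A path that changes shape as it travels can be much shorter, and the theorem says that such paths are the only further obstacle.

The exponential tilt of $F$ is the distribution $F^\theta(dy)\propto e^{\theta y}F(dy)$. We say that $\mathcal K$ *contains an entire exponential family* if, for some $F\in\mathcal K$, the tilt $F^\theta$ exists and belongs to $\mathcal K^+$ for every $\theta\in\mathbb R$. Let $\mathbb F_n$ denote the empirical distribution.

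**Theorem 2.** *Let Assumption 1 hold with $\omega=\sigma^2$.*

*(i) If $\mathcal K$ contains an entire exponential family, then $\Lambda=1$, and the sample mean is minimax in $\mathcal T_n$ for every $n$.*

*(ii) Otherwise $\Lambda<1$, and there are $S\in\mathcal S$, $c<1$, and $n_0$ such that*
$$\operatorname{Var}_F S(\mathbb F_n)\le c\,\sigma^2(F)/n\quad\text{for all }F\in\mathcal K\text{ and }n\ge n_0.$$

*Proof.* See Appendix B. □

**Remark 3.** The tilts of a normal distribution are its shifts, so any class with a normal member falls under (i). Many other classes do too. For $0<a<1$, tilting the density proportional to $\exp(-y^2/2-a\cos y)$ by $2\pi$ shifts it by $2\pi$. Its centered tilts form a compact class of smooth, log-concave, nonnormal distributions on which the mean is minimax.

**Remark 4.** The second derivative of the cumulant generating function at $\theta$ is $\sigma^2(F^\theta)$. A distribution generating the family in (i) is therefore sub-Gaussian, with support unbounded in both directions. So least squares can be beaten uniformly on every compact class with no sub-Gaussian member, however skewed its members are.

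We now show that composite quantiles suffice to approach the bound.

**Assumption 2.** Each $F\in\mathcal K$ has a density $f_F$, and $(F,y)\mapsto f_F(y)$ is continuous and positive.

For levels $0<\tau_1<\dots<\tau_q<1$, write $Q_k=F^{-1}(\tau_k)$, $Q=(Q_1,\dots,Q_q)$, and $\tau_{kk'}=\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}$.

**Proposition 1.** *Under Assumptions 1 and 2, for every $\delta>0$ there are levels $\tau_k$ and a smooth shift-equivariant $H:\mathbb R^q\to\mathbb R$ such that*

$$\sum_{k=1}^q\sum_{k'=1}^q\frac{\partial_kH(Q)\,\partial_{k'}H(Q)\,\tau_{kk'}}{f_F(Q_k)f_F(Q_{k'})}\le(\Lambda^2+\delta)\,\omega(F)\quad\text{for all }F\in\mathcal K. \tag{5}$$

*Proof.* See Appendix B. □

**Remark 5.** The left side of (5) is the asymptotic variance of $H$ applied to the sample quantiles. When $H$ is the average, it is the factor $\sigma^2R_1(q)$ of Kai, Li, and Zou (2010) and Huang and Lin (2018). The effective weights $\partial_kH$ may depend on the distribution, but they form a gradient field. They cannot be optimized separately at each $F$.

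## 3 Cross-validated Smoothing with Mixed Data

Let $\mathcal X=[0,1]^p\times\{0,\dots,C-1\}^r$ with $p\ge1$. Write $dx$ for the uniform probability measure on $\mathcal X$ and $\|\cdot\|$ for the norm of $L^2(dx)$. Let $F_x$ be the distribution of $Y$ given $X=x$, and fix $L\ge1$.

**Assumption 3.** The data are i.i.d., and (i) $F_x\in\mathcal K^+$ and $|\mu(F_x)|\le L$; (ii) $X$ has a density $f$ with $L^{-1}\le f\le L$; (iii) within each category, $f(x)$ is $L$-Lipschitz in $x^c$, and so is $F_x$ in the metric $W_1$.

Let $\mathcal P$ be the set of distributions that satisfy Assumption 3. The error shape may fluctuate on the same scale as the regression curve.

A *regular location measure* is a shift-equivariant Borel functional $S$ on $\mathcal K^+$ that is bounded on $\mathcal K$ and absolutely continuous along every path. Its regression curve is $g_S(x)=S(F_x)$. All members of $\mathcal S$ are regular, by Lemma 1. Under Assumption 2 the CQR targets are regular as well, since quantiles are then locally Lipschitz in total variation.

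Let $w:\mathbb R^p\to[0,1]$ be continuous, even, and compactly supported, with $w(u)=1$ exactly when $u=0$. Let $d(x,x')$ count the categorical components in which $x$ and $x'$ differ. We use the product of a periodic kernel and the categorical kernel of Racine and Li (2004):

$$K_{h,\lambda}(x,x')=\Big\{\sum_{k\in\mathbb Z^p}w(hk)e^{2\pi i k^T(x^c-x'^c)}\Big\}\frac{\lambda^{d(x,x')}}{\{1+(C-1)\lambda\}^r},\qquad 0^0=1.$$

As an integral operator on $L^2(dx)$, it is self-adjoint with eigenvalues in $[0,1]$. The quantity $\nu_{h,\lambda}=\int K_{h,\lambda}(x,x')^2dx$ does not depend on $x'$.

Let $\Gamma_n=\{(1+1/\log n)^{-j}:j=0,1,\dots\}\cap[1/n,1]$ and $\mathcal H_n=\Gamma_n\times(\Gamma_n\cup\{0\})$. The risk of the ideally tuned linear smoother at noise level $v$ is

$$R_n(g,v)=\min_{(h,\lambda)\in\mathcal H_n}\Big\{\|K_{h,\lambda}g-g\|^2+\frac{v\,\nu_{h,\lambda}}{n}\Big\}.$$

Put $\bar\omega=\int\omega(F_x)f(x)^{-1}dx$ and $\rho_n=n^{-2/(p+4)}$. An estimator $\hat g$ of $g_S$ *attains the factor $c$* if, for some $\delta_n\to0$ and all large $n$,

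$$\mathbb E_P\|\hat g-g_S\|^2\le(1+\delta_n)R_n(g_S,c\,\bar\omega)+\delta_n\rho_n^2\quad\text{for all }P\in\mathcal P. \tag{6}$$

**Remark 6.** For $\omega=\sigma^2$, (6) says that $\hat g$ does as well as least squares smoothing would do with the error variance multiplied by $c$. Suppose $w(u)=(1-|u|^2)_+$ and $g_S$ is periodic, twice continuously differentiable, and not constant in $x^c$. Then $R_n$ has exact order $\rho_n^2$ for $c>0$, and the remainder is negligible. For nonperiodic curves, $R_n$ includes a boundary bias.

Each $S\in\mathcal S$ can be written as

$$S(F)=\Psi(\mathbb E_FB(Y)),\qquad B(y)=(y,\cos\xi_1y,\sin\xi_1y,\dots,\cos\xi_ky,\sin\xi_ky)^T, \tag{7}$$

where $\Psi$ is smooth and has bounded first and second derivatives on $\mathbb R\times[-1,1]^{2k}$. To estimate $g_S$, split the sample into parts $I_0$ and $I_1$ of size $\lfloor n/\log n\rfloor$ each, and a remainder $I_2$.

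*Step 1.* Divide each category into cubes of side $1/\lceil n^{1/(p+2)}\rceil$. From $I_0$, compute the histogram $\hat f$, clipped to $[L^{-1},L]$. In each cube, estimate $m(x)=\mathbb E[B(Y)\mid X=x]$ by the coordinatewise median of the means of $\lceil24\log n\rceil$ equal blocks, or by zero if there are too few observations. Clip to $[-L,L]\times[-1,1]^{2k}$ and call the result $\hat m$.

*Step 2.* Put $g_0=\Psi(\hat m)$ and $U_i=\nabla\Psi(\hat m(X_i))^T\{B(Y_i)-\hat m(X_i)\}/\hat f(X_i)$. Define

$$\hat g_{h,\lambda}(x)=K_{h,\lambda}g_0(x)+\frac1{|I_2|}\sum_{i\in I_2}K_{h,\lambda}(x,X_i)U_i .$$

*Step 3.* Let $\hat g=\hat g_{\hat h,\hat\lambda}$, where $(\hat h,\hat\lambda)$ minimizes over $\mathcal H_n$ the hold-out criterion

$$CV(h,\lambda)=\|\hat g_{h,\lambda}-g_0\|^2-\frac2{|I_1|}\sum_{i\in I_1}\hat g_{h,\lambda}(X_i)U_i .$$

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) If $S\in\mathcal S$, $c>0$, and $V_S\le c\,\omega$ on $\mathcal K$, then the cross-validated estimator attains the factor $c$. Such an $S$ exists for every $c>\Lambda^2$.*

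*(ii) If $0\le c<\Lambda^2$, then for no regular location measure $S$ does any estimator of $g_S$ attain the factor $c$.*

*In particular, for $\omega=\sigma^2$, a factor below one is attainable if and only if $\mathcal K$ contains no entire exponential family.*

*Proof.* See Appendix B. □

**Remark 7.** Part (ii) places no restriction on the estimator. It covers every data-driven choice of bandwidths, quantile weights, and loss function, and it includes estimation of $g$ itself. Its proof uses a prior of the type introduced by Pinsker (1980). Step 2 is a regression on influence-function pseudo-outcomes, as in Kennedy (2023).

## 4 Three Examples

Let $I(F)$ be the Fisher information for location. By Theorem 4.2 in Chapter 4 of Huber (1981),

$$I(F)=\sup\big\{(\mathbb E_F\phi')^2/\mathbb E_F\phi^2:\ \phi\in C_c^1,\ \mathbb E_F\phi^2>0\big\}. \tag{8}$$

The first example is the symmetric case. It recovers the classical answer without convexity.

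**Proposition 2.** *Under Assumption 1, if every member of $\mathcal K$ is symmetric, then $\Lambda^2=\sup_{F\in\mathcal K}\{\omega(F)I(F)\}^{-1}$, with $1/\infty=0$.*

*Proof.* See Appendix B. □

Here the target can be taken to be the mean itself. Replace $S(F)$ by $\{S(F)-S(F^-)\}/2$, where $F^-$ is the reflection of $F$ about zero. On $\mathcal K$, this replaces $\psi_S$ by its odd part and cannot increase $V_S$.

The second example pools the two cells of a binary covariate with unknown proportions.

**Proposition 3.** *Let $\Delta>0$, and let $\varepsilon$ have mean zero, support in $[-\Delta/4,\Delta/4]$, and Fisher information $I_\varepsilon<\infty$. Let $\mathcal K$ consist of the centered distributions of $\Delta J+\varepsilon$, where $J$ is an independent Bernoulli variable with any success probability in $[0,1]$. For $\omega=1$,*

$$\Lambda^2=\frac1{I_\varepsilon}+\frac{\Delta^2}{\pi^2}.$$

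*Proof.* See Appendix B. □

Every member of this class has Cramér–Rao bound $1/I_\varepsilon$, while the worst-case variance of the mean is $\operatorname{Var}(\varepsilon)+\Delta^2/4$. The term $\Delta^2/\pi^2$ is the exact cost of pooling, even when $\varepsilon$ is symmetric and its distribution is known.

The third example pools over an integer-valued covariate with normal errors.

**Proposition 4.** *Let $P(N=j)\propto e^{-j^2/2}$ for $j\in\mathbb Z$, and let $\varepsilon$ be an independent standard normal variable. For $a>0$, let $\mathcal K_a$ consist of the centered tilts of the distribution of $N+a\varepsilon$. Then Assumption 1 holds with $\omega=\sigma^2$, and $\Lambda=1$. Yet $\inf_{F\in\mathcal K_a}\sigma^2(F)I(F)\to\infty$ as $a\to0$.*

*Proof.* See Appendix B. □

Thus the Cramér–Rao bound can promise an arbitrarily large gain at every member of a class on which no uniform gain exists.

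## 5 Conclusions

For compact classes of error distributions, the constant $\Lambda$ determines which combinations of efficiency and safety are possible. Under symmetry it reduces to Fisher information. Without symmetry it also accounts for changes of shape, and entire exponential families are exactly what prevents a uniform gain over least squares. The same constant governs cross-validated smoothing with mixed data under Assumption 3.

Our near-optimal functional depends on $\mathcal K$. Finding it is a convex problem in $\Phi$, but we give no bound on the number of terms it needs. Noncompact classes are not covered.

## Appendix A Lemmas

Assumption 1 is in force throughout. By compactness, $Y^2$ is uniformly integrable over $\mathcal K$, the weak and $W_2$ topologies agree on $\mathcal K$, and $\sigma^2$ and $\omega$ are bounded above and away from zero.

**Lemma 1.** *(i) Let $(F_{i,t})$, $i\le n$, be paths on a common interval. Let $\mathbb E_t$ denote expectation under their product, and put $A_t=\sum_i\|s_{i,t}\|^2_{F_{i,t}}$. If $\sup_t\mathbb E_tT^2<\infty$, then $\mathbb E_tT$ is absolutely continuous and, almost everywhere,*

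$$\frac{d}{dt}\mathbb E_tT=\mathbb E_t\Big[T\sum_is_{i,t}(Y_i)\Big],\qquad\Big|\frac{d}{dt}\mathbb E_tT\Big|^2\le A_t\operatorname{Var}_t(T).$$

*(ii) Along a path, $\mu(F_t)$ is absolutely continuous and $F_t$ is $W_2$-continuous. If $a_t$ is absolutely continuous and $\phi\in C^1$ is bounded with bounded derivative, then almost everywhere*

$$\frac d{dt}\mathbb E_t\phi(Y-a_t)=\mathbb E_t[s_t(Y)\phi(Y-a_t)]-\dot a_t\,\mathbb E_t\phi'(Y-a_t).$$

*(iii) In (i), let $T$ be bounded and $A_t\le A$. Draw $t$ from a $C^1$ density $\varpi$ with compact support inside the interval. Then $\mathbb E(T-t)^2\ge\{A+I(\varpi)\}^{-1}$.*

*Proof.* (i) For the indicator of a rectangle, the integrated identity follows from (2) and the product rule. Both sides define finite signed measures, so it extends to bounded $T$, and then to general $T$ by truncation and dominated convergence. Taking $A=\mathbb R$ in (2) shows that the scores have mean zero for almost every $t$. The Cauchy–Schwarz inequality gives the bound.

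(ii) A path is continuous in total variation, hence tight. Its variances are bounded, so its means are bounded, and (i) applies to $T=Y$. The centered distributions are then weakly continuous in $\mathcal K$, hence $W_2$-continuous. For the last claim, write $F_t=F_0+\int_0^ts_uF_u\,du$ and $\phi(y-a_t)=\phi(y-a_u)-\int_u^t\dot a_v\phi'(y-a_v)\,dv$, and apply Fubini's theorem.

(iii) This is the van Trees inequality (Gill and Levit, 1995). With $M(t)=\mathbb E_tT$, integration by parts gives $1=\int M'\varpi+\int(M-t)\varpi'$. By (i), the right side is at most

$$\Big(A\int\operatorname{Var}_t(T)\,\varpi\Big)^{1/2}+\Big(I(\varpi)\int(M-t)^2\varpi\Big)^{1/2}\le\big[\{A+I(\varpi)\}\,\mathbb E(T-t)^2\big]^{1/2}.\qquad\square$$

**Lemma 2.** *For $S\in\mathcal S$, we have $S(\mathbb F_n)\in\mathcal T_n$, and $n\operatorname{Var}_FS(\mathbb F_n)\to V_S(F)$ uniformly on $\mathcal K$.*

*Proof.* The statistic is equivariant and differs from the sample mean by a bounded amount. Let $Z=n^{-1}\sum_iB(Y_i)-\mathbb E_FB$. By (7),

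$$S(\mathbb F_n)-S(F)=\frac1n\sum_i\psi_S(F,Y_i)+O\big(\min(|Z|,|Z|^2)\big).$$

Truncating the first coordinate of $B(Y)$ at a large level gives $\sqrt nZ=Z_1+Z_2$. Here $\mathbb E|Z_1|^4$ is bounded and $\mathbb E|Z_2|^2\le\eta$, uniformly in $n$ and $F$, with $\eta$ as small as we wish. Hence

$$n\,\mathbb E\min(|Z|^2,|Z|^4)\le2\eta+2\big(\mathbb E|Z_1|^4\,\mathbb E|Z|^2\big)^{1/2}=2\eta+O(n^{-1/2}).\qquad\square$$

Put $V=\inf_{S\in\mathcal S}\max_{\mathcal K}V_S/\omega$. For a probability measure $\Pi$ on $\mathcal K$, let $\mathbb H_\Pi$ be the $L^2$ space on $\mathcal K\times\mathbb R$ with inner product

$$\langle u,v\rangle_\Pi=\int\frac{\mathbb E_F[u(F,Y)v(F,Y)]}{\omega(F)}\,\Pi(dF).$$

**Lemma 3.** *There are $\Pi$ and a Borel function $\psi^*\in\mathbb H_\Pi$, with $\psi^*(F,\cdot)$ centered and square integrable under every $F\in\mathcal K$, such that*

$$\langle\psi^*,\psi^*\rangle_\Pi=\langle\psi^*,y\rangle_\Pi=V,\qquad\langle\psi^*,\psi_S-y\rangle_\Pi=0\quad\text{for all }S\in\mathcal S. \tag{9}$$

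*Proof.* The functions $\Phi$, of any finite number of coordinates, form a vector space, and $\psi_S-y$ is linear in $\Phi$. Thus $\int(V_S/\omega)\,d\Pi$ is convex in $\Phi$. It is affine and weakly continuous in $\Pi$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) permits exchanging the infimum and the maximum. So some $\Pi$ satisfies $\inf_S\langle\psi_S,\psi_S\rangle_\Pi=V$.

Let $\mathcal N$ be the closure of $\{\psi_S-y:S\in\mathcal S\}$ in $\mathbb H_\Pi$. The squared distance from $y$ to $\mathcal N$ is $V$. Hence the projection $\psi^*$ of $y$ on $\mathcal N^\perp$ satisfies (9). As a limit of the functions $\psi_S$, it is centered and square integrable for $\Pi$-almost every $F$. Set it to zero for the remaining $F$. □

The next lemma uses the stationary case of Theorem 7.1 of Ambrosio and Trevisan (2014):

> Let $\mathsf P$ be a Borel probability measure on $\mathbb R^{\mathbb N}$, and let $b=(b_j)$ be a Borel vector field with each $b_j\in L^1(\mathsf P)$. Suppose that $\int\sum_jb_j\partial_j\Phi\,d\mathsf P=0$ for every bounded $C^1$ function $\Phi$ of finitely many coordinates with bounded derivative. Then for every $\bar t>0$ there is a random continuous curve $(Z_t)_{0\le t\le\bar t}$, with each $Z_t$ distributed as $\mathsf P$, whose coordinates are almost surely absolutely continuous and satisfy $\dot Z_t=b(Z_t)$ almost everywhere.

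**Lemma 4.** *Let $\Pi$ and $\psi^*$ have the properties in Lemma 3, and put $s=\psi^*/\omega$. For every $\bar t>0$ there is a random path $(F_t)_{0\le t\le\bar t}$ whose centered version $G_t$ has distribution $\Pi$ for each $t$, and whose score is $s_t(y)=s(G_t,y-\mu(F_t))$.*

*Proof.* The map $z=(z_1,z_2,\dots)$ is continuous on $\mathcal K$. It is injective because it determines the characteristic function. It is therefore a homeomorphism onto a compact subset of $\mathbb R^{\mathbb N}$. Let $\mathsf P$ be the image of $\Pi$, and define

$$b_j(z(F))=\mathbb E_F\big[s(F,Y)\{\phi_j(Y)-Y\,\mathbb E_F\phi_j'\}\big],$$

with $b=0$ off $z(\mathcal K)$. Each $|b_j|$ is at most a constant times $\|s(F,\cdot)\|_F$, so it is integrable. By (4) and (9), $\int\sum_jb_j\partial_j\Phi\,d\mathsf P=0$ for smooth $\Phi$. Approximation on a cube extends this to $C^1$ functions.

Take the random curve $Z_t$ given by the quoted theorem. Almost surely it lies in $z(\mathcal K)$ at all rational times, and hence at all times. Put $G_t=z^{-1}(Z_t)$. By Fubini's theorem, $\int_0^{\bar t}\|s(G_t,\cdot)\|_{G_t}dt<\infty$ almost surely. Define

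$$a_t=\int_0^t\mathbb E_{G_u}[s(G_u,Y)Y]\,du,$$

and let $F_t$ be $G_t$ shifted by $a_t$. For rational $\xi$, the differential equation says that $\chi_t=\mathbb E_{G_t}e^{i\xi Y}$ satisfies

$$\dot\chi_t=\mathbb E_{G_t}[s(G_t,Y)e^{i\xi Y}]-i\xi\dot a_t\chi_t .$$

It follows that

$$\frac d{dt}\mathbb E_{F_t}e^{i\xi Y}=\frac d{dt}\big(e^{i\xi a_t}\chi_t\big)=\mathbb E_{F_t}[s_t(Y)e^{i\xi Y}].$$

The finite signed measures $F_t-F_0$ and $\int_0^ts_uF_u\,du$ thus have the same Fourier transform at all rational points. They are therefore equal, which is (2). □

## Appendix B Proofs

**Proof of Theorem 1.** Let $T\in\mathcal T_n$, and put $c=\sup_{\mathcal K}n\operatorname{Var}_F(T)/\omega(F)$ and $b=\sup_{\mathcal K}|\mathbb E_FT|<\infty$. By equivariance, $|\mathbb E_FT-\mu(F)|\le b$ on $\mathcal K^+$. Applying Lemma 1(i) to $n$ copies of a path gives

$$|D(\gamma)|\le2b+|\mathbb E_{\bar t}T-\mathbb E_0T|\le2b+\sqrt c\,\ell(\gamma).$$

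Hence $\Lambda^2\le M_n$. Lemma 2 gives $\limsup_nM_n\le V$.

It remains to show that $V\le\Lambda^2$, and we may assume $V>0$. For the random path of Lemma 4, (9) and Jensen's inequality give

$$\mathbb ED(\gamma)=\bar t\,\langle\psi^*,y\rangle_\Pi=\bar t\,V,\qquad \mathbb E\ell(\gamma)=\bar t\int\frac{\|\psi^*(F,\cdot)\|_F}{\omega(F)^{1/2}}\,\Pi(dF)\le\bar t\sqrt V .$$

For $0\le c<\sqrt V$, we obtain $\mathbb E[D(\gamma)-c\ell(\gamma)]\ge\bar t\sqrt V(\sqrt V-c)$. This is unbounded in $\bar t$, so the supremum in (3) is infinite. Thus $\Lambda\ge\sqrt V$. □

**Proof of Theorem 2.** The sample mean shows that $\Lambda^2\le M_n\le1$.

(i) The family $\theta\mapsto F^\theta$ on $[0,\bar t\,]$ is a path with score $y-\mu(F^\theta)$. It has $D=\ell=\int_0^{\bar t}\sigma^2(F^\theta)\,d\theta$, which tends to infinity with $\bar t$. Hence $\Lambda=1$ and $M_n=1$.

(ii) By Theorem 1 and Lemma 2, it suffices to show that $V=1$ forces an entire exponential family. Since $\langle y,y\rangle_\Pi=1$, (9) gives $\langle y-\psi^*,y-\psi^*\rangle_\Pi=1-V=0$. We may therefore take $\psi^*(F,y)=y$.

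For every integer $k\ge1$, Lemma 4 now yields a path on $[0,2k]$ with score $(y-\mu_t)/\sigma_t^2$, where $\mu_t$ and $\sigma_t^2$ are the mean and variance of $F_t$. Put $\theta_t=\int_k^t\sigma_u^{-2}du$ and $e_t=\int_k^t\mu_u\sigma_u^{-2}du$. The measures $e^{\theta_ty-e_t}F_k(dy)$ satisfy the same linear equation as $F_t$ and agree with it at $t=k$. On each bounded interval of $y$ the score is bounded, so Gronwall's inequality in total variation shows that they equal $F_t$.

Let $G_k$ be the centered version of this midpoint $F_k$, and put $\bar\sigma^2=\max_{\mathcal K}\sigma^2$. We have shown that $G_k^\theta\in\mathcal K^+$ for $|\theta|\le k/\bar\sigma^2$. On that interval the cumulant generating function of $G_k$ has second derivative at most $\bar\sigma^2$, so

$$\mathbb E_{G_k}e^{\theta Y}\le e^{\bar\sigma^2\theta^2/2}.$$

Along a subsequence, $G_k\to G\in\mathcal K$. The exponential bounds imply that, for every $\theta$, the tilt $G^\theta$ exists and $G_k^\theta\to G^\theta$ in $W_2$. Since $\mathcal K^+$ is closed, $G^\theta\in\mathcal K^+$. □

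**Proof of Proposition 1.** Choose $S\in\mathcal S$ with $V_S\le(\Lambda^2+\delta/2)\omega$. For $0<\alpha<1/2$, take

$$\tau_k=\alpha+(1-2\alpha)k/q,\qquad H(Q)=\Psi\Big(q^{-1}\sum_kB(Q_k)\Big).$$

The function $H$ is equivariant because it is $S$ evaluated at a discrete distribution. With $U$ uniform on $(0,1)$, the left side of (5) is the variance of

$$\sum_k\partial_kH(Q)\,\frac{\tau_k-1\{U\le\tau_k\}}{f_F(Q_k)} .$$

By Assumption 2, $F^{-1}(u)$ and its derivative $1/f_F(F^{-1}(u))$ are jointly continuous on $\mathcal K\times[\alpha,1-\alpha]$. As $q\to\infty$, the displayed Riemann sum therefore converges, uniformly in $F$ and $U$, to the centered version of

$$(1-2\alpha)^{-1}\nabla\Psi(m_\alpha)^TB(F^{-1}(U_\alpha)).$$

Here $U_\alpha$ is $U$ clipped to $[\alpha,1-\alpha]$, and $m_\alpha$ is the average of $B\circ F^{-1}$ over that interval. As $\alpha\to0$, uniform integrability gives $m_\alpha\to\mathbb E_FB$ and $F^{-1}(U_\alpha)\to F^{-1}(U)$ in $L^2$, uniformly on $\mathcal K$. The variance thus tends uniformly to $V_S(F)$. Take $\alpha$ small and then $q$ large. □

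**Proof of Theorem 3(i).** Theorem 1 gives the existence of $S$. All bounds below are uniform over $\mathcal P$.

Put $e_n=n^{-1/(p+2)}\log n$. By Bernstein's inequality, with probability $1-O(n^{-2})$, every cube contains at least a constant times $n^{2/(p+2)}/\log n$ observations from $I_0$, and $\|\hat f-f\|_\infty=O(e_n)$. Given the counts, each block mean is within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $n^{-3}$. The function $m$ is Lipschitz by Assumption 3. Hence, outside an event of probability $O(n^{-2})$,

$$\|\hat m-m\|_\infty+\|\hat f-f\|_\infty=O(e_n). \tag{10}$$

Condition on $I_0$, and define

$$\bar g=g_0+f\cdot\mathbb E[U\mid X=\cdot\,]=\Psi(\hat m)+(f/\hat f)\,\nabla\Psi(\hat m)^T(m-\hat m).$$

Because of the clipping, $\bar g$ and $\mathbb E[U^2\mid X]$ are always bounded. Under (10), Taylor's theorem gives

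$$\|\bar g-g_S\|_\infty=O(e_n^2),\qquad\mathbb EU^2=\int\frac{V_S(F_x)}{f(x)}dx+O(e_n)\le c\,\bar\omega\{1+O(e_n)\}. \tag{11}$$

The conditional mean of $\hat g_{h,\lambda}$ is $K_{h,\lambda}\bar g$, so

$$\mathbb E\|\hat g_{h,\lambda}-\bar g\|^2\le\|K_{h,\lambda}\bar g-\bar g\|^2+\nu_{h,\lambda}\,\mathbb EU^2/|I_2|. \tag{12}$$

Now condition on $I_2$ as well, and let $g_*$ be a candidate closest to $\bar g$. The conditional mean of $CV(h,\lambda)$ is $\|\hat g_{h,\lambda}-\bar g\|^2$ plus a constant. Let $\varphi$ range over the nonzero differences $\hat g_{h,\lambda}-g_*$, normalized to unit norm, and put

$$Z=\max_\varphi\Big|\frac1{|I_1|}\sum_{i\in I_1}\varphi(X_i)U_i-\mathbb E[\varphi(X)U]\Big|,$$

with $Z=0$ if there are none. Then $\mathbb EZ^2=O(|\mathcal H_n|/|I_1|)=O(n^{-1}\log^5n)$. Since $\hat g$ minimizes $CV$,

$$\|\hat g-\bar g\|^2-\|g_*-\bar g\|^2\le2Z\|\hat g-g_*\|\le2Z\big(\|\hat g-\bar g\|+\|g_*-\bar g\|\big).$$

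Hence $\|\hat g-\bar g\|\le\|g_*-\bar g\|+2Z$.

Combine this with (11) and (12), using $|I_2|/n\to1$ and the fact that $K_{h,\lambda}-\mathrm{Id}$ has operator norm at most one. Under (10),

$$\big(\mathbb E[\|\hat g-g_S\|^2\mid I_0]\big)^{1/2}\le\{1+o(1)\}R_n(g_S,c\bar\omega)^{1/2}+O\big(e_n^2+n^{-1/2}\log^{5/2}n\big).$$

The last term is $o(\rho_n)$. When (10) fails, the same argument with $h=1$ in (12) shows that the conditional risk is bounded. Squaring and averaging over $I_0$ gives (6). □

**Proof of Theorem 3(ii).** Let $S$ be regular, and suppose that $\hat g$ satisfies (6) with $c<c_1<\Lambda^2$.

*A hard direction.* The difference $S-\mu$ is bounded. By (3), some path therefore has $|S(F_{\bar t})-S(F_0)|>\sqrt{c_1}\,\ell(\gamma)$. Change time to $\int_0^t\{\omega(F_u)^{1/2}\|s_u\|_{F_u}+\epsilon\}\,du$ with $\epsilon>0$ small. In the new time,

$$\omega(F_t)\|s_t\|_{F_t}^2\le1,\qquad|S(F_{\bar t})-S(F_0)|>\sqrt{c_1}\,\bar t .$$

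By absolute continuity, $S_t=S(F_t)$ has a derivative $\kappa$ with $\kappa^2>c_1$ at some interior time. Relabel that time as $0$, and shift the path so that $\mu(F_0)=0$. Choose $t_0>0$ so small that $|\mu(F_t)|\le L$ on $[-t_0,t_0]$ and

$$v_1:=\kappa^2\min_{|t|\le t_0}\omega(F_t)>v_0:=c\max_{|t|\le t_0}\omega(F_t).$$

Applying Lemma 1(i) to 1-Lipschitz functions shows that $t\mapsto F_t$ is Lipschitz in $W_1$.

*A prior.* Take the uniform design and $h\in\Gamma_n$ with $h\sim n^{-1/(p+4)}$. Real trigonometric functions times normalized category indicators form a uniformly bounded orthonormal basis $(\varphi_j)$. They are eigenfunctions of $K_{h,0}$, with eigenvalue $w_j=w(hk)$ at frequency $k$.

Fix $\eta\in(0,1)$ and let $\mathcal J=\{j:0<w_j\le1-\eta\}$. Let the $\zeta_j$ be i.i.d. with an even, compactly supported $C^1$ density, variance one, and Fisher information at most $1+\eta$. Such a density is obtained by smoothly truncating the square root of a normal density and rescaling. Put

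$$a_j^2=\frac{v_1w_j}{n(1-w_j)},\qquad\beta_j=a_j\zeta_j,\qquad G=\sum_{j\in\mathcal J}\beta_j\varphi_j .$$

Let $\theta(x)$ be $G(x)/\kappa$ clipped to $[-t_0,t_0]$, and let $P_\beta$ have conditional distributions $F_{\theta(x)}$. Expectations below include the prior.

We have $\sum_{\mathcal J}a_j^2=O(n^{-1}h^{-p})=O(\rho_n^2)$, so $\mathbb EG(x)^4=O(\rho_n^4)$ uniformly in $x$. The difference $g_S-S_0-G$ is always $O(|G|)$, and it is $o(|G|)$ as $G\to0$. Therefore

$$\mathbb E\|g_S-S_0-G\|^2=o(\rho_n^2). \tag{13}$$

Each first derivative of $G$ at a point is a sum of independent, centered, bounded terms whose squared bounds add to $O(h^2)$. The second derivatives are bounded by a power of $n$. Hoeffding's inequality on a grid of polynomial size shows that $\|\nabla G\|_\infty$ exceeds any fixed positive number with probability $O(n^{-2})$. Thus $P_\beta\in\mathcal P$ with probability $1-O(n^{-2})$.

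Clip $\hat g$ to the range of $S_t$ on $[-t_0,t_0]$. This makes its loss bounded and does not increase it under any $P_\beta$. Averaging (6) gives

$$\mathbb E\|\hat g-g_S\|^2\le\{1+o(1)\}\,\mathbb ER_n(g_S,v_0)+o(\rho_n^2). \tag{14}$$

*Comparison of the two sides.* Fix the design and all coefficients except $\beta_j$. As $\beta_j$ varies, the distribution of $Y_i$ follows a path with squared score norm at most $\varphi_j(X_i)^2/v_1$. Apply Lemma 1(iii) to $\hat\beta_j=\int(\hat g-S_0)\varphi_j\,dx$, and then Jensen's inequality over the design:

$$\mathbb E(\hat\beta_j-\beta_j)^2\ge\Big(\frac n{v_1}+\frac{1+\eta}{a_j^2}\Big)^{-1}\ge\frac{(1-\eta)v_1w_j}{n}.$$

By Bessel's inequality and (13),

$$\mathbb E\|\hat g-g_S\|^2\ge\frac{(1-\eta)v_1}n\sum_{\mathcal J}w_j-o(\rho_n^2).$$

On the other hand, the candidate $(h,0)$ and (13) give

$$\mathbb ER_n(g_S,v_0)\le\frac{v_1}n\sum_{\mathcal J}w_j(1-w_j)+\frac{v_0}n\sum_jw_j^2+o(\rho_n^2).$$

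Both leading terms are $O(\rho_n^2)$. Substituting in (14) yields

$$(v_1-v_0)\sum_jw_j^2\le\eta v_1\sum_jw_j+v_1\,\#\{j:w_j>1-\eta\}+o(h^{-p}).$$

Multiply by $h^p$, let $n\to\infty$, and then let $\eta\to0$. The left side tends to $(v_1-v_0)C^r\int w^2>0$. The right side tends to zero, because the sets $\{w>1-\eta\}$ shrink to the origin. This contradiction proves (ii). The last assertion of the theorem follows from Theorem 2. □

**Proof of Proposition 2.** If $I(F)<\infty$, shifting $F$ gives arbitrarily long paths with $D/\ell=\{\omega(F)I(F)\}^{-1/2}$. This proves the lower bound.

Conversely, along any path $\mathbb E_t\phi(Y-\mu_t)=0$ for odd $\phi\in C_c^1$. By Lemma 1(ii),

$$\dot\mu_t\,\mathbb E_t\phi'(Y-\mu_t)=\mathbb E_t[s_t(Y)\phi(Y-\mu_t)]$$

for almost every $t$, simultaneously over a countable dense set of such $\phi$. For a symmetric distribution, the even part of a test function adds only to the denominator in (8). Hence $|\dot\mu_t|\le\|s_t\|_{F_t}I(F_t)^{-1/2}$, and integration proves the upper bound. □

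**Proof of Proposition 3.** Put $\Lambda_0^2=1/I_\varepsilon+\Delta^2/\pi^2$. For $0\le t\le\pi$, let $F_t$ be the distribution of $\kappa t+\Delta J+\varepsilon$ with $P(J=1)=\sin^2(t/2)$. Both $J$ and $\varepsilon$ can be read off from $Y$, so the squared score norm is $1+\kappa^2I_\varepsilon$. The endpoint is a shift of the starting point, so the path can be repeated indefinitely. Its ratio of displacement to length is

$$(\kappa+\Delta/\pi)(1+\kappa^2I_\varepsilon)^{-1/2}.$$

This equals $\Lambda_0$ at $\kappa=\pi/(\Delta I_\varepsilon)$, so $\Lambda\ge\Lambda_0$.

Conversely, take any path. The function $\mathbb E_te^{2\pi iY/\Delta}$ is absolutely continuous, and $\mathbb Ee^{2\pi i\varepsilon/\Delta}$ has positive real part. Lifting the argument of their ratio gives an absolutely continuous $a_t$ such that, under $F_t$,

$$Y=a_t+\Delta N+\varepsilon .$$

Here $N$ is independent of $\varepsilon$ and takes at most two adjacent integer values. Its mean $\zeta_t=(\mu_t-a_t)/\Delta$ is absolutely continuous. Its variance is $z_t(1-z_t)$, where $z_t$ is the fractional part of $\zeta_t$.

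Lemma 1(ii), applied to $\Delta$-periodic $\phi$, gives $\mathbb E_t[s_t\phi(\varepsilon)]=\dot a_t\mathbb E\phi'(\varepsilon)$. Every $C^1$ function agrees with such a $\phi$ near the support of $\varepsilon$. In particular $\mathbb E_t[s_t\varepsilon]=\dot a_t$, and hence $\mathbb E_t[s_tN]=\dot\zeta_t$. Centered functions of $\varepsilon$ and of $N$ are orthogonal, so (8) gives

$$\|s_t\|_{F_t}^2\ge I_\varepsilon\dot a_t^2+\frac{\dot\zeta_t^2}{z_t(1-z_t)}\quad\text{almost everywhere, with }0/0=0 .$$

Since $\int_0^1\{z(1-z)\}^{-1/2}dz=\pi$, the Cauchy–Schwarz inequality yields

$$|D(\gamma)|\le\Delta+\int\Big(|\dot a_t|+\frac\Delta\pi\frac{|\dot\zeta_t|}{\sqrt{z_t(1-z_t)}}\Big)dt\le\Delta+\Lambda_0\,\ell(\gamma).$$

Thus $\Lambda\le\Lambda_0$. □

**Proof of Proposition 4.** The tilt by $\theta$ is the distribution of $N_\theta+a^2\theta+a\varepsilon$, where $P(N_\theta=j)\propto e^{-(j-\theta)^2/2}$. Its centered version is continuous in $\theta$ and has period one. So $\mathcal K_a$ is compact, and $\Lambda=1$ by Theorem 2.

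Every member has variance at least $\min_\theta\operatorname{Var}(N_\theta)>0$, a bound that does not depend on $a$. The test function $\sin\{2\pi(y-a^2\theta)\}$, cut off far from the origin, gives $I(F)\ge a^{-2}e^{-4\pi^2a^2}$ by (8). This tends to infinity as $a\to0$. □
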